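# Minimal neural networks and redundant hyperplanes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-hidden-layer threshold network which realizes a polyhedral dichotomy needs one unit for each of its $h$ essential hyperplanes. It may also need redundant units, whose hyperplanes bound neither class. We prove that placing these hyperplanes is as hard as solving polynomial equations, already in $\mathbb R^2$. Minimizing the network is complete for the existential theory of the reals, and it is just as hard to approximate the number of redundant units within a factor $h^{\epsilon}$. The optimal placements can form any compact real algebraic set defined over $\mathbb Q$. Integer weights may require $h^\epsilon$ times more redundant units than real weights, and minimization with integer weights is equivalent to Hilbert's tenth problem over $\mathbb Q$.

## 1. Introduction

The study of exact realization by threshold networks aims at finding the smallest architecture for a given function from $\mathbb R^d$ to $\{0,1\}$. Much of this work concerns the number of hidden layers [5,6,8,9]. Kenyon and Paugam-Moisy [9], using an example from [6], explain why the problem does not reduce to Boolean threshold logic: a hyperplane which separates nothing can make a second hidden layer unnecessary. Since the essential hyperplanes are imposed, a minimal one-hidden-layer architecture is determined by the number and the position of these redundant ones.

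In this article we show that redundant lines in the plane can encode any bounded system of polynomial equations. The encoding is robust: if the system has no solution, then even a polynomial factor more lines cannot realize the dichotomy. Section 2 states the result and its consequences, section 3 contains the geometric half of the proof, section 4 discusses earlier work, and section 5 contains the algebraic half.

A *polyhedral dichotomy* $f$ assigns a class, 0 or 1, to each open region of a finite arrangement of hyperplanes. A hyperplane is *essential* if it separates two adjacent regions of different classes. As an input, $f$ is given by rational hyperplanes and the list of the classes of the regions.

For an oriented hyperplane $L$, let $[L]$ be the indicator of its open positive side. A *network* always has one hidden layer, and is identified with a sum
$$g=w_0+\sum_L w_L[L]$$
over finitely many distinct hyperplanes, one per hidden unit. It *realizes* $f$ if, almost everywhere, $g>0$ exactly when $f=1$. All the essential hyperplanes must then occur in $g$. Its other hyperplanes are *redundant*.

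## 2. Polyhedral dichotomies and polynomial equations

**Definition 1.** For a subfield $F$ of $\mathbb R$, let $\rho_F(f)$ be the least number of redundant hyperplanes in a network which realizes $f$ and has all its weights and thresholds in $F$. We write $\rho=\rho_{\mathbb R}$.

A minimal network thus has $h+\rho(f)$ hidden units. The case $F=\mathbb Q$ is that of integer weights.

**Theorem 2.** Let $\Sigma$ be a system of equations of degree at most 2, with integer coefficients, whose set $V$ of real solutions lies in $[-1,1]^\ell$. Let $G\ge1$ be an integer. In time polynomial in $G$ and in the length of $\Sigma$, one can compute a polyhedral dichotomy $f$ of $\mathbb R^2$, with $\rho_{\mathbb Q}(f)<\infty$, and an integer $k$, such that for every subfield $F$ of $\mathbb R$:

1. if $\Sigma$ has a solution over $F$, then $\rho_F(f)=k$;
2. otherwise, $\rho_F(f)>Gk$.

Moreover, the sets of $k$ lines which occur as the redundant lines of a network realizing $f$ form a space homeomorphic to $V$.

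The class $\exists\mathbb R$ consists of the problems which reduce in polynomial time to the solvability of polynomial systems over $\mathbb R$. It contains NP and is believed to be larger [20].

**Corollary 3.** For each fixed $d\ge2$, it is $\exists\mathbb R$-complete to decide whether a dichotomy of $\mathbb R^d$ is realized by a network with at most a given number of hidden units, written in unary. For some $\epsilon>0$, it is $\exists\mathbb R$-hard to distinguish $\rho(f)=k$ from $\rho(f)>h^\epsilon k$, even when $f$ is known to be realizable.

*Proof.* Deciding whether quadratic polynomials have a common root in the unit ball is $\exists\mathbb R$-complete [19]. Express the ball by one more variable and equation, and apply theorem 2 with $G$ equal to the length of $\Sigma$. Then $h\le G^{O(1)}$. For $d>2$, let $f$ depend on two coordinates only. This does not change $\rho$, since a network can be restricted to a generic translate of their plane.

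Conversely, a proposed network can be checked on a real RAM in polynomial time, by listing the regions of an arrangement. This implies membership in $\exists\mathbb R$ [7]. □

**Corollary 4.** Every non-empty compact real algebraic set defined over $\mathbb Q$ is homeomorphic to the space of minimal first layers of a planar dichotomy, a layer being viewed as a set of lines. For every real algebraic number $\alpha$, there is a rational planar dichotomy such that the weights of any minimal network generate a field containing $\alpha$.

*Proof.* Scale the set into the cube and introduce variables for the monomials, so as to obtain quadratic equations. For the second claim, use the equations $p(x)=0$ and $(x-q)(q'-x)=y^2$, where $\alpha$ is the only root of $p\in\mathbb Z[x]$ in the rational interval $[q,q']$. □

For Boolean inputs, integer weights are as good as real weights. This fails for polyhedral dichotomies.

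**Corollary 5.** For some $\epsilon>0$, there are rational planar dichotomies, with $\rho(f)$ arbitrarily large, such that $h^\epsilon\rho(f)<\rho_{\mathbb Q}(f)<\infty$. The relation $\rho_{\mathbb Q}(f)\le k$ is decidable iff the solvability of polynomial equations over $\mathbb Q$ is decidable.

*Proof.* For the first claim, apply theorem 2 to $2x^2=1$ and let $G$ grow.

Given any system over $\mathbb Q$, make it quadratic, homogenize it with a variable $z$, and add
$$z^2+2v^2=1,\qquad \sum_i x_i^2+y_1^2+y_2^2+y_3^2+y_4^2=1 .$$
This is a classical device (see [12]). Rational points of the ellipse have $z\neq0$, and $z$ can be arbitrarily small. By the four-square theorem, rational solvability is therefore preserved. The real solutions now lie in the cube, so theorem 2 applies.

Conversely, by quantifier elimination, realizing $f$ is a computable semialgebraic condition on the weights. Over $\mathbb Q$, sums of four squares turn its inequalities into equations. □

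## 3. Geometrical approach

From now on $d=2$.

### 3.1. Crossing an essential line

A point of an oriented line $H$ is *active* if $f=[H]$ in a neighborhood of this point.

**Lemma 6.** Let $g$ realize $f$, and let $z,z'$ be active points of $H$ which lie on no other line of $g$. Then
$$\Big|\sum_{L\ne H}w_L\big([L](z')-[L](z)\big)\Big|<w_H .$$

*Proof.* At both points, the value of $g-w_H[H]$ lies in $(-w_H,0]$. □

A line of large weight can thus cross an active line of small weight only if its jump is cancelled there.

**Example 7.** Let $H$, $K$, $K'$ be the lines $y=0$, $y=x-c$, $y=c'-x$, oriented upwards, and let $0<\theta<1$. The function $[K]+[K']-1+\theta([H]-\frac12)$ has the sign of $y$ iff $c=c'$. The redundant lines $K$ and $K'$ must meet on $H$, but their common point is free to slide.

### 3.2. Linkages and loads

**Definition 8.** A *linkage* consists of $k$ pairwise non-parallel oriented lines $R_1,\dots,R_k$, the *rest lines* of $k$ *rods*, and of finitely many distinct points, the *sites*. All data are rational. A site $p$ is one of the following:

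- a *joint* of rods $i$ and $j$: here $p=R_i\cap R_j$, and we are given a line $H$ through $p$, the *track*, on which $[R_i]+[R_j]=1$ except at $p$;
- a *pivot* of rod $i$: here $p\in R_i$;
- a *stop* of rod $i$: here $p\in R_i$, and we are given a parabola tangent to $R_i$ at $p$, on its negative side;
- the unique *anchor*: here $p\in R_1$, and we are given a track $H\neq R_1$ through $p$.

No rest line or track contains a site other than its own.

Choose coordinates in which the slopes of the rest lines lie in $(0,\frac12)$. A line is *$\eta$-close* to $R_i$ if its slope and intercept are within $\eta$ of those of $R_i$. It is then oriented like $R_i$. Let $p^*$ be a point on the track of the anchor.

**Definition 9.** A *position* is a choice of a line $K_i$ for each rod, such that the two rods of each joint meet on its track, each rod contains its pivots, and $K_1$ contains $p^*$.

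A *load* is a choice of a finitely supported signed measure $\mu_i$ on lines, for each rod, such that:

- at a joint, $\mu_i\{K:z\in K\}=\mu_j\{K:z\in K\}$ for every $z$ on the track;
- every line in the support of $\mu_i$ contains the pivots of rod $i$;
- if all the lines in the support of $\mu_i$ are tangent to the parabola of a stop of rod $i$, then $\mu_i\ge0$;
- on the track of the anchor, $\mu_1\{K:z\in K\}$ is 1 for $z=p^*$ and 0 elsewhere.

A position or a load is $\eta$-close if all its lines are $\eta$-close to their rest lines.

Positions describe the intended networks. Loads describe what can be done with more units.

### 3.3. From a linkage to a dichotomy

**Theorem 10.** Given a linkage, an integer $B\ge k$ in unary and a rational $\eta>0$, one can compute in polynomial time a rational $\eta'>0$ with the following property. For each rational $p^*$ within $\eta'$ of the anchor, one can compute in polynomial time a dichotomy $f$ such that:

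- (a) every $\eta'$-close position is the set of redundant lines of a network which realizes $f$ and has rational output weights;
- (b) if a network realizes $f$ with at most $B$ redundant lines, then these lines support an $\eta$-close load;
- (c) $\rho_{\mathbb Q}(f)<\infty$.

Here and in section 5, a *generic* choice avoids polynomially many proper algebraic conditions of bounded degree, in a bounded number of parameters. It is found by searching a grid of polynomial size. *Small* and *large* numbers are of the form $2^{\mp\mathrm{poly}}$ in the length of the data already chosen. Only a bounded number of such scales are chosen in succession, so all lengths remain polynomial.

*Proof.* We first construct a sum $g_0$, whose lines are called *fixed*, in five steps. The intended network is
$$g=g_0+\sum_i[K_i].$$
During the construction $K_i=R_i$. We then check the three claims, using Farkas' lemma for the second.

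Put $m=2B+1$, let $J$ be least with $2^J\ge(B+2)!$, and put $\theta=3^{-J-1}$. Certain fixed lines, called *sensors*, have weight $\theta$. Each site will be surrounded by a small window, and we maintain the following property.

$(*)$ *Every point of a rest line has a neighborhood in which $|g_0|>k$ almost everywhere outside the windows of the sites.*

The large constants below are chosen so that $(*)$ holds with $m+1$ to spare. This absorbs the pairs of step 3, whose total weight is less than $m$, and the displacement of step 5.

We shall use the following operation twice. Let $W_s=U_s\cap V_s$, $s=1,2,\dots$, be small parallelograms, where the thin strips $U_s$ and $V_s$ miss the other parallelograms. To *open the windows* $W_s$ with constants $c_s$ is to add
$$\sum_s\Big(2^sM(\mathbf 1_{U_s}-\mathbf 1_{V_s})+c_s\mathbf 1_{U_s}\Big)$$
to $g_0$, with $M$ large. This adds $c_s$ in $W_s$ and nothing outside the strips. On the rest of the strips it makes $|g_0|$ large.

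*Step 1: the sites.* Start with a large constant, and add the following lines.

At a joint, the track $H$ is a sensor. It is oriented towards the sector where $[R_i]+[R_j]=2$. The anchor is treated in the same way, with a fixed line $A$ of weight 1 in the role of $R_j$.

At a pivot $p$, add a line $A_p$ of weight 1 through $p$. Add also sensors $H_1,\dots,H_m$ through $p$, in angular order inside the double sector where $[R_i]+[A_p]=1$. Orient the odd ones towards the sector where $[R_i]+[A_p]=2$, and the even ones away from it.

The new lines are generic subject to these conditions. Around each site, choose a small generic window met only by the lines of this site. At a stop, add a sensor $H$ which misses the other windows and cuts off a corner lying strictly on the negative side of $R_i$. Orient it away from this corner.

Open the windows, with constants such that $g$ takes the following forms in them:
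$$
\begin{array}{ll}
[K_i]+[K_j]-1+\theta\,([H]-\tfrac12) & \text{at a joint},\\[2pt]
[K_1]+[A]-1+\theta\,([H]-\tfrac12) & \text{at the anchor},\\[2pt]
[K_i]+[A_p]-1+\theta\sum_l([H_l]-\tfrac12) & \text{at a pivot},\\[2pt]
[K_i]+\theta\,([H]-\tfrac12) & \text{at a stop}.
\end{array}\tag{1}
$$
At a pivot the last term alternates between $\theta/2$ and $-\theta/2$, because $m$ is odd. As in example 7, each expression has the sign of its last term whenever the rods are close to rest and satisfy the condition of the site. So the sensors are active throughout their windows, except at the pivots themselves.

Now decrease $\eta$ so that a line $\eta$-close to $R_i$:

- is $\eta$-close to no other rest line, and meets only the windows of rod $i$;
- crosses the sensors of its joints, pivots and anchor inside the windows, in the same direction as $R_i$;
- misses the corner cut off at a stop and, if it is tangent to the parabola, touches it inside the window.

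Let $Q_0$ be a square containing these windows. We keep a *protected box*, initially $Q_0$. All later lines miss the current box, and $g$ is not changed in it.

*Step 2: the screens.* A *vertical screen* is built as follows. Take $X$ large, beyond the box and beyond all crossings of the $N_0$ lines present so far, rest lines included. Around each point where a rest line meets $x=X$, take a thin horizontal strip. These strips miss the box. Take a vertical band at $x=X$, so thin that each rest line crosses it in the interior of its strip. The closed intersections of the band with the strips are the *slits*.

Let $\Lambda$ be the set of the at most $N_0+1$ values of $g$ in the band. Add a step function of $x$, supported by the band and made of $2N_0+B$ consecutive blocks. In each block, for each $\lambda\in\Lambda$, it takes the values $-\lambda-\theta/2$ and $-\lambda+\theta/2$ on two adjacent intervals. The vertical line between these intervals is a sensor. Finally add a large constant on the horizontal strips, which preserves $(*)$.

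Call a non-fixed line *blocked* if it passes through $B$ active points of sensors, none of which lies on a second fixed line. A non-fixed line $L$ which crosses the band and misses the slits is blocked. Indeed, it meets earlier lines in at most $2N_0$ blocks. In each other block, the former $g$ has a constant value $\lambda$ along $L$, and $L$ crosses the corresponding sensor at an active point.

Build two vertical screens, the second much farther away than the first. Then build a horizontal screen in the same way, exchanging the coordinates. After each vertical screen, enlarge the box to contain the part of the band reached by the lines through $Q_0$ with slope in $[-1,1]$. After the horizontal screen, do the same for all other lines through $Q_0$.

These steeper lines miss the slits of the horizontal screen, since the screen is far away and the rest lines have slopes less than $\frac12$. Suppose that a line through $Q_0$ meets slit $i$ of the first vertical screen and slit $j$ of the second. Its slope is near those of both $R_i$ and $R_j$, so $i=j$. As the slits are small, the line is $\eta$-close to $R_i$. Hence:

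$(**)$ *A non-fixed line which meets $Q_0$ is blocked, or is $\eta$-close to a rest line.*

*Step 3: the scale of the weights.* For each *rank* $j=1,\dots,J$, choose $m$ generic lines having the box on their negative side. Replace each by a pair of parallel lines at distance about $\gamma^{J+1-j}$, with the same orientation and with weight $3^j\theta$ each. Give rank $J+1$ to the line $A$, whose weight is $3^{J+1}\theta$.

For each line $C$ of rank $j+1$ and each pair $D,D'$ of rank $j$, open a window containing their two crossings, in which
$$g=3^{j+1}\theta\,([C]-\tfrac12)+3^j\theta\,([D]+[D']-1).$$
For each line $C$ of rank 1 and each sensor $H$, open a window at their crossing, in which
$$g=3\theta\,([C]-\tfrac12)+\theta\,([H]-\tfrac12).$$
In both cases $C$ is active throughout the window.

Give these windows sizes of order $\gamma^{J+1-j}$ and $\gamma^{J+1}$ respectively. As $\gamma\to0$, they shrink to distinct simple crossings, except for the twin windows on the two lines of a pair. Twins are at a distance of order $1/\gamma$ times their size. So for small $\gamma$ the windows meet no other fixed line and no rest line, and their strips can be chosen to miss the box and the other windows. Enlarge the box to contain these windows.

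*Step 4: making the fixed lines essential.* Take coordinates $(u,v)$ whose axes are parallel to none of the lines. Let the box lie in $|u|,|v|<Z$, and let $M$ be large, with $|g|,|g_0|<M$. For $U$ large, the fixed lines and the rest lines meet $u=U$ at distinct points, all with $|v|>Z+1$.

Take a small interval $I$ around $U$. For each fixed line $L$, take a small interval $I_L$ such that $L$ alone meets $I\times I_L$ and cuts off one corner, on the side where $g$ is smaller. The $I_L$ are disjoint. Let $c_L$ be the mean of the two values of $g$ in this rectangle. Add
$$-5M\,\mathbf 1_{|v|>Z}+3M\,\mathbf 1_{u\in I}+\sum_L(2M-c_L)\,\mathbf 1_{v\in I_L}.$$
For $|v|>Z$, both $g$ and $g_0$ are now less than $-M$ outside the rectangles. In each rectangle $g$ is positive except in the corner. For $u\in I$ and $|v|<Z$, both exceed $2M$. Hence $(*)$ holds and all fixed lines, old and new, are essential.

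*Step 5: the dichotomy.* Translate $A$ so that it contains $p^*$. For $\eta'$ small, it still meets the same windows and rectangles in the same way, and keeps its order among the lines crossing each band. The conclusions of steps 2–4 therefore persist.

Define $f=[H]$ in the window of the anchor. Elsewhere, let $f=1$ exactly where $g>0$, the rods being at rest. By $(*)$ and (1), no rest line separates the classes. So the essential lines of $f$ are exactly the fixed lines.

*Proof of (a).* Move the rods to an $\eta'$-close position. In the windows of the sites, the sign of $g$ is correct by (1). Elsewhere, $g$ changes only between some $K_i$ and $R_i$. For $\eta'$ small we have $|g_0|>k$ there: for $|v|\le Z$ by $(*)$ and compactness, and for $|v|>Z$ by step 4. So the sign of $g$ does not change.

*Proof of (b).* Consider any network realizing $f$ with at most $B$ redundant lines. Let $w_L$ be its weights, and let $\varepsilon>0$ be the largest value of $|w_H|$ over the sensors.

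A blocked redundant line $L$ has $|w_L|<\varepsilon$. Indeed, one of its $B$ active points lies on no other redundant line, and lemma 6 applies to two points of the sensor on either side of it. A line $\eta$-close to $R_i$ which misses a pivot of rod $i$ is blocked by the sensors of that pivot. Let $\mathcal K_i$ be the set of redundant lines which are $\eta$-close to $R_i$ and contain its pivots. By $(**)$, every redundant line which meets $Q_0$ and belongs to no $\mathcal K_i$ has $|w_L|<\varepsilon$.

Next we show that $w_A>2^J\varepsilon$. Take a sensor $H$ with $|w_H|=\varepsilon$. Redundant lines meet it in at most $B$ points. By lemma 6, at least $B+1$ pairs of rank 1 therefore have both weights greater than $\varepsilon$. Suppose that $B+1$ pairs of rank $j$ have both weights greater than $2^{j-1}\varepsilon$, and let $C$ be any line of rank $j+1$. In one of the $B+1$ corresponding windows, no redundant line meets $C$. Lemma 6 gives $w_C>2^j\varepsilon$, and the claim follows by induction.

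Write $w_i(z)$ for the total weight of the lines of $\mathcal K_i$ through $z$, and put $\varepsilon'=(B+1)\varepsilon$. Lemma 6, applied on both sides of a point $z$ of a track, gives
$$
\begin{array}{ll}
|w_i(z)-w_j(z)|\le\varepsilon' & \text{at a joint},\\[2pt]
|w_1(z)|\le\varepsilon' & \text{at the anchor, for } z\ne p^*.
\end{array}\tag{2}
$$
At $p^*$ it gives
$$w_1(p^*)\ge w_A-\varepsilon'>2^J\varepsilon-\varepsilon'. \tag{3}$$
At a stop of rod $i$, let $z$ be a point of class 1 in the window, on no line of the network. The network is larger at $z$ than in the corner of class 0. Hence
$$\sum_{K\in\mathcal K_i}w_K[K](z)\ge-\varepsilon'.\tag{4}$$

Let $w$ be the vector of the weights of the at most $B$ lines in $\bigcup\mathcal K_i$. Inequalities (2) and (4) form a finite system $\mathbf Aw\ge-\varepsilon'\mathbf 1$, and $w_1(p^*)=s^{\mathrm T}w$. The entries of $\mathbf A$ and $s$ lie in $\{0,\pm1\}$.

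Suppose that no $\mu$ satisfies $\mathbf A\mu\ge0$ and $s^{\mathrm T}\mu=1$. By Farkas' lemma, $-s^{\mathrm T}$ is a non-negative combination of rows of $\mathbf A$, which we may take linearly independent. There are at most $B$ of them, and by Cramer's rule the coefficients are at most $B!$. Thus $s^{\mathrm T}w\le B\cdot B!\,\varepsilon'$. This contradicts (3), since $2^J\ge(B+2)!$.

So such a $\mu$ exists. It satisfies the conditions of a load at the joints, the pivots and the anchor. Suppose that the support of $\mu_i$ consists of tangents to the parabola of a stop, and let $K$ be one of them. Its point of contact is strictly on the negative side of all the others. Some nearby $z$ is thus on the positive side of $K$ only, and the row (4) for this $z$ gives $\mu_i(K)\ge0$. Hence $\mu$ is a load.

*Proof of (c).* With the rods at rest, $g$ can be wrong only in the window of the anchor $p$. Let $N$ be an integer such that $\theta/2$ and all the coefficients of $g$ are multiples of $4/N$. It does not depend on $p^*$.

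Take $N$ evenly spread rational lines $L_j$ through $p$, inside the double sector bounded by $R_1$ and the original $A$ which does not contain $H$. Orient them to cross $H$ in the same direction as $A$. Let $L'_j$ be the parallel to $L_j$ through $p^*$, and add $\frac1N\sum_j([L_j]-[L'_j])$ to $g$. In the window we obtain
$$\theta\,([H]-\tfrac12)+\frac1N\sum_j\Big(\big([R_1]+[L_j]-1\big)+\big([A]-[L_j']\big)\Big).$$
Each inner bracket is non-negative on the positive side of $H$ and non-positive on the other side.

Outside the window, the strips between $L_j$ and $L_j'$ are disjoint for small $\eta'$, so $g$ changes by at most $1/N$. After subtracting $2/N$, the new network realizes $f$. □

## 4. Different points of view

### 4.1. Network approach

The XOR configurations and critical cycles of [5,9] rule out every set of redundant hyperplanes. Gibson [8] gives conditions under which some set suffices. These results concern the finiteness of $\rho$, and so does the NP-hardness theorem of Mayoraz [14] for the general recognition problem. Our instances are planar and are all realizable. Khalife, Cheng and Basu [10] give size bounds for threshold networks with a linear output unit. With one hidden layer, redundant hyperplanes play no role in that model, since every jump is visible.

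Fitting a threshold network to a finite sample is NP-complete [4], as is separating two finite planar sets by few lines [15]. In such problems, hyperplanes can always be replaced by short rational ones. Corollaries 3–5 thus depend on the requirement of exact realization on the whole plane.

### 4.2. Algebraic approach

The closest results are those of Abrahamsen, Kleist and Miltzow [1] and of Bertschinger et al. [3]. The latter prove $\exists\mathbb R$-completeness, and the need for algebraic weights of large degree, for fitting a ReLU network with two inputs and two outputs to real-valued data. Their reduction prescribes the number of units exactly. Here the units and the single output are binary, and the hardness survives a polynomial factor more redundant units.

Corollary 4 follows the model of Mnëv's universality theorem [16]. Confining the unknowns to a tiny range is a standard technique [2]. The main new difficulty is that a load need not be a combination of positions: masses may cancel, and different parts of the linkage may match their lines inconsistently.

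To control cancellation we use ideas from discrete tomography. Rényi [18] observed that enough projections determine a measure with few atoms. Matoušek, Přívětivý and Škovroň [13] obtained much stronger bounds for generic directions, using edge-colored graphs and a count of parameters. Lemma 13 is a weak but explicit version of their argument, for centers on a conic. Lemma 14 is a form of a lemma of Goemans (see [17]).

## 5. Loads and polynomial equations

### 5.1. Circuits

**Definition 11.** A *port* is a function
$$(a,b)\mapsto\lambda\,\frac{a+\xi b}{1-\tau b},$$
with $\lambda\ne0$, $\xi$ and $\tau$ rational. We call $\xi$ its *abscissa*.

A *circuit* is a connected bipartite multigraph on *nodes* and *variables*. Each edge, or *link*, carries a port, and the links at one node have distinct abscissae. Two variables are distinguished, the *zero* and the *input*. Some nodes are *marked*, and these have no link of abscissa 0.

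A *$\delta$-load* gives each node a finitely supported signed measure on the domain of its ports in $\mathbb R^2$, and each variable one on $\mathbb R$, so that:

- the port of each link maps the measure of its node to that of its variable;
- the zero and the input carry unit masses at $0$ and at $\delta$;
- the measure of a marked node is non-negative if it is supported by the parabola $a=b^2$.

The *size* of a $\delta$-load is the total number of atoms of the nodes and variables, plus, for each link, twice the number of atoms of its variable. By connectedness, all the measures have total mass 1. The size is therefore at least
$$k=\#\text{nodes}+\#\text{variables}+2\,\#\text{links}.$$
Equality means that each measure is a unit mass at one point. We then speak of a *$\delta$-solution*.

**Lemma 12.** From a circuit one can compute in polynomial time a linkage with $k$ rods, and a point $p^*$ depending affinely on $\delta$ and equal to the anchor for $\delta=0$, with the following properties. Positions close to rest correspond bijectively to $\delta$-solutions close to 0. Every load close to rest gives a $\delta$-load whose size is its number of lines. Lines and atoms are related by rational functions over $\mathbb Q$, regular near rest.

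*Proof.* Give each node and each variable a rod, with its own generic affine coordinates $(X,Y)$. The rest line is $Y=0$, oriented upwards.

For a node, the point $(a,b)$ is represented by the line $Y=a+bX$. This line meets the track $X=\xi+\tau Y$ at $Y=(a+\xi b)/(1-\tau b)$. A port is thus an affine coordinate on a track through $(\xi,0)$. A marked node gets a stop at the origin, with the parabola $Y=-X^2/4$. Its tangents are the lines with $a=b^2$.

For a variable, put a pivot at the origin and represent the value $b$ by $Y=bX$. This value can be read on each of the tracks $X=1,2,\dots$, and we use one per link. The zero gets a second pivot. The input gets the anchor, on a further track.

A link now requires that the traces on two tracks $H$ and $H'$ correspond under a given affine bijection $\pi$. This bijection maps the site $p\in H$ to the site $p'\in H'$. Choose a point $q$ and a track $H''$ through $q$, and add two rods with rest lines $pq$ and $qp'$. Their orientations are dictated by the joints at $p$ and $p'$. A non-empty open set of directions of $H''$ then makes $q$ a joint as well.

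Put $z=H''\cap H$ and $z'=H''\cap H'$. The pivots of the two rods are
$$o=pq\cap\overline{\pi^{-1}(z')\,z'},\qquad o'=qp'\cap\overline{z\,\pi(z)} .$$
Project $H$ onto $H''$ from $o$, and then $H''$ onto $H'$ from $o'$. The composite agrees with $\pi$ at the three points $p$, $z$ and $\pi^{-1}(z')$, so it equals $\pi$.

We check that generic choices are admissible. The parameters may be taken to be $z$, $z'$ and $q\in zz'$. As $q$ moves, $o$ sweeps the line through $\pi^{-1}(z')$ and $z'$, and this line moves with $z'$. So in general $o$ is finite and avoids $H''$ and any given finite set of lines. The same holds for $o'$. Generic $q$ and $H''$ also avoid all unwanted incidences and parallels with the earlier data. We may therefore treat the links one after another.

A signed measure on the lines through a pivot is determined by its trace on either track. The two new rods thus transmit the trace exactly, and each has as many lines as the trace has atoms. □

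### 5.2. Two counting lemmas

For a positive integer $t$, consider the port of abscissa $t$
$$\psi_t(a,b)=\frac{a+tb}{t+b}=b+\frac{a-b^2}{t+b}.\tag{5}$$
Two distinct points have the same image under $\psi_t$ only if
$$(b-b')t^2+(a-a')t+ab'-a'b=0,\tag{6}$$
hence for at most two values of $t$. A point of a finite set is *alone for $t$* if no other point of the set has the same image.

**Lemma 13.** There is an integer constant $c\ge1$ with the following property. One can compute in polynomial time a set $\mathcal T$ of positive integers, of any size given in unary and avoiding any given list, such that for every set of $N$ points, at most $cN^{5/3}$ pairs $(P,t)$, with $t\in\mathcal T$ and $\psi_t(P)$ defined, have $P$ not alone for $t$.

*Proof.* Place ten distinct points at the vertices of $K_{3,7}$, and label each edge by a root of its equation (6). There are 20 coordinates, and each choice allows finitely many labellings. The possible labellings thus form a semialgebraic subset of $\mathbb R^{21}$, defined over $\mathbb Q$, of dimension at most 20. Some fixed non-zero integer polynomial $\Phi$ vanishes on it.

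Build $\mathcal T$ greedily, so that substituting distinct elements of $\mathcal T$ for some or all of the variables of $\Phi$ never gives the zero polynomial. Each step excludes only polynomially many integers.

Suppose that there are $e$ pairs $(P,t)$ as in the statement. For each $t$, take a maximal matching inside each fiber of $\psi_t$ and give its edges the color $t$. This gives at least $e/3$ edges, each repeated at most twice. We obtain a properly edge-colored simple graph with at least $e/6$ edges.

This graph contains no $K_{3,43}$. Otherwise, each vertex of the large side would share a color with at most six others. We could then select a $K_{3,7}$ with 21 distinct colors, on which $\Phi$ would vanish. By the Kővári–Sós–Turán theorem [11], a graph on $N$ vertices without $K_{3,43}$ has $O(N^{5/3})$ edges. □

Logarithms are in base 2.

**Lemma 14.** Given at most $C$ real numbers, the values $\log|\sigma|$, where $\sigma$ is a non-zero sum of a subfamily, are covered by $C$ intervals of length $2C^2$.

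*Proof.* By Cramer's rule, any $C+1$ vectors of $\{0,1\}^C$ satisfy a non-trivial integer relation with coefficients at most $C!$ in absolute value. Apply this relation to $C+1$ non-zero sums. The largest sum involved, in absolute value, is at most $C\cdot C!\le2^{C^2}$ times the second largest. So a maximal family of values $\log|\sigma|$ at mutual distances greater than $C^2$ has at most $C$ members. □

### 5.3. A circuit without small false loads

We first put $\Sigma$ in normal form. Set $x_0=1$, and introduce $b_i=\delta x_i$ for $0\le i\le\ell$ and $b_{ij}=b_i+b_j$ for $i<j$. To each of these numbers $b$ attach $a=b^2$. Since $2b_ib_j=a_{ij}-a_i-a_j$, each equation of $\Sigma$, multiplied by $2\delta^2$, becomes linear in the $a$'s.

After renumbering, we have $n$ points $P_i=(a_i,b_i)$ and the system
$$a_i=b_i^2,\qquad b_1=\delta,\qquad E_e(P):=\sum_{i=1}^nE_{e,i}(P_i)=0\quad(1\le e\le r).\tag{7}$$
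The $E_{e,i}$ are linear forms with integer coefficients, independent of $\delta$. For rational $\delta\neq0$, the solutions of (7) correspond to those of $\Sigma$, over every subfield of $\mathbb R$.

**Theorem 15.** In time polynomial in $G$ and in the length of $\Sigma$, one can compute a circuit, with $n$ of its nodes called *unknowns*, such that for every $\delta\ne0$:

- each solution of (7) extends uniquely to a $\delta$-solution, provided that $\delta$ is small;
- in every $\delta$-load of size at most $Gk$, one can choose an atom of each unknown so as to obtain a solution of (7).

*Proof.* After describing the circuit, we proceed in four steps. We bound the numbers of atoms, we confine atoms to the parabola, we remove cancellations, and we extract a solution. Put
$$C=40Gn,\qquad T=15r^3C^4,\qquad S=8c^3T^2C^4.$$
The circuit performs $T$ *tests*. Test $s$, for $1\le s\le T$, checks the single equation
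$$\sum_e2^{se}E_e(P)=\sum_iL_{s,i}(P_i)=0,\qquad\text{where } L_{s,i}=\sum_e2^{se}E_{e,i}.\tag{8}$$
All ports $\psi_t$ below use a set $\mathcal T$ of size $TCS$, given by lemma 13 and avoiding the other abscissae. There are three kinds of nodes.

- *Unknowns.* Node $i$ has $TCS$ ports $\psi_t$, all linked to one variable $b_i$. The input is $b_1$. For each form $L_{s,i}$ which is not a multiple of $b$, taken up to proportionality, the node has one linear port linked to a new variable. Thus each $L_{s,i}(P_i)$ is represented by a non-zero multiple of a variable: one of these, or $b_i$, or the zero.
- *Adders.* Each test has a chain of $n$ adders. In the $i$th, the port $a+b$ is linked to the previous partial sum, and the port $2a$ to the next one. The port $a-b$, suitably scaled, is linked to the variable representing $L_{s,i}(P_i)$. The first and last partial sums are the zero variable. An adder also has $CS$ ports $\psi_t$, and the $C$ ports $a+\xi b$ for $2\le\xi\le C+1$. Each of these is linked to a new variable.
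- *Witnesses.* For each of these last $C$ variables there is a marked node, with $S$ ports $\psi_t$ all linked to that variable.

The circuit is connected. Its number of links is at most
$$n(TCS+T)+Tn(3+C+CS)+TnCS\le5TnCS.$$
Hence $k\le20TnCS$, and $B:=Gk\le TC^2S/2$.

A solution of (7) determines the partial sums, the adders and all the variables. By (5), a witness whose variable has the value $v$ must be $(v^2,v)$, and this point satisfies all its links. This proves the first claim. Now consider a $\delta$-load of size at most $B$.

*Step 1: the number of atoms.* Let a node have $N\le B$ atoms and $S'\ge S$ ports $\psi_t$. An atom which is alone for $t$ gives an atom of the image measure. By lemma 13, these $S'$ images have at least
$$S'N-cN^{5/3}\ge S'N/2$$
atoms in all, because $S\ge2cB^{2/3}$. The corresponding links contribute at least $S'N$ to the size. Thus $\sum S'N\le TC^2S/2$, where the sum is over all nodes. In particular:

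- the unknowns have at most $C/2$ atoms in all;
- the adders have at most $TC/2$ atoms in all;
- every node has at most $TC^2/2\le S/3$ atoms.

Call a test *good* if its adders have at most $C$ atoms in all. At least $T/2$ tests are good.

*Step 2: the parabola.* Consider an unknown or a witness, with $N$ atoms. All its ports $\psi_t$ have the same image measure $\nu$, which has at most $N$ atoms. By (6), a given atom $P$ is alone for at least $S-2(N-1)>N$ values of $t$. For each of them, $\psi_t(P)$ is an atom of $\nu$. Two of these images coincide, and (5) gives $a=b^2$.

So unknowns and witnesses are supported by the parabola, on which $\psi_t=b$ is injective. In particular, the only atom of the first unknown is $(\delta^2,\delta)$.

*Step 3: positivity.* Since the witnesses are marked, their measures are non-negative, and so are those of their variables. Consider an atom of an adder in a good test. Each of the at most $C-1$ other atoms shares its value of $a+\xi b$ for at most one $\xi$. For one of the $C$ values of $\xi$, its mass is therefore a mass of a non-negative measure. Hence the adders of a good test carry positive measures.

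Now follow a good test backwards, starting from the atom 0 of its last partial sum. An atom of a partial sum is the value of $2a$ at some atom $(a,b)$ of the adder which produces it. By positivity, $a+b$ is an atom of the previous partial sum, and $a-b=L_{s,i}(P_i)$ for some atom $P_i$ of the $i$th unknown. The first partial sum has only the atom 0. So for each good test $s$, some tuple $P$ of atoms of the unknowns satisfies (8). This tuple may depend on $s$.

*Step 4: a true solution.* Suppose that no tuple of atoms satisfies (7). For a good test $s$ and its tuple $P$, step 2 shows that the numbers $E_e(P)$ are not all zero. The largest term of the vanishing sum (8) is at most $r$ times another one, in absolute value. So there are $e\ne e'$ with
$$\Big|\,s(e-e')+\log|E_e(P)|-\log|E_{e'}(P)|\,\Big|\le\log r .$$
For fixed $e$, and whatever the tuple, $E_e(P)$ is the sum of a subfamily of the same at most $C$ numbers. These are the values of the $E_{e,i}$ at the atoms of the unknowns.

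By lemma 14, $s$ therefore belongs to one of at most $r^2C^2$ intervals of length at most $4C^2+2\log r$, which do not depend on $s$. These contain at most $7r^3C^4<T/2$ integers. This contradicts the number of good tests. □

### 5.4. Proof of theorem 2

Take the circuit of theorem 15 and the linkage of lemma 12. Neither depends on $\delta$. Choose $\eta$ small enough for lemma 12 to apply and for the $\eta$-neighborhoods of the rest lines to be disjoint. Apply theorem 10 with $B=Gk$, obtaining $\eta'$.

Since $V\subseteq[-1,1]^\ell$, the solutions of (7) have coordinates $O(\delta)$. The corresponding positions are within $2^{\mathrm{poly}}\delta$ of rest. We can thus choose a rational $\delta>0$ of polynomial length such that all these positions, and $p^*$, are within $\eta'$ of rest. Let $f$ be the resulting dichotomy. By theorem 10(c), $\rho_{\mathbb Q}(f)<\infty$.

A solution of $\Sigma$ over $F$ gives a position defined over $F$. By theorem 10(a), $\rho_F(f)\le k$.

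Conversely, let a network over $F$ realize $f$ with at most $Gk$ redundant lines. By theorem 10(b) and lemma 12, these lines give a $\delta$-load of size at most their number, whose atoms have coordinates in $F$. Every $\delta$-load has size at least $k$, so there are at least $k$ redundant lines. By theorem 15, $\Sigma$ has a solution over $F$. This proves statements 1 and 2.

Finally, if there are exactly $k$ redundant lines, this load is a $\delta$-solution and uses all of them. By theorem 15 it is the unique extension of a solution of (7). The sets of $k$ redundant lines are therefore in bijection with $V$. Both directions are given by rational functions without poles on these sets, so the bijection is a homeomorphism. □

## 6. Conclusion

The essential hyperplanes of a dichotomy can be read from its description, whereas placing the redundant ones amounts to solving arbitrary bounded polynomial systems. This is already so with two inputs, one hidden layer and one binary output. Unless $\mathrm{NP}=\exists\mathbb R$, no short discrete certificate, such as a Boolean internal representation, can certify the minimal number of redundant units, even within a factor $h^\epsilon$.

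The approximation factor concerns the redundant units only. For the total number $h+\rho(f)$ we have proved hardness of exact minimization, but our screens use more than $Gk$ essential lines, so the approximability of the total remains open. We have not optimized the exponent $\epsilon$, and we do not know whether the same results hold when a second hidden layer is allowed.
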